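# Mixed Stackelberg–Nash Stochastic Differential Games with Pivotal Minor Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in which $N_l$ minor leaders commit to open-loop strategies and $N_f$ followers reply with a Nash equilibrium. The mean-field method assumes that a single minor leader cannot influence this reply. We determine when that assumption is correct in the following class of games. The leaders have linear dynamics and use only their own noise. The followers observe the noise of their own population and play a smooth, possibly nonconvex, potential game with finitely many aggregates, in which control and noise enter through the same channel.

Under a nondegeneracy condition on the minimizers of the potential, we characterize all limits of approximate Stackelberg–Nash–Cournot equilibria. They depend on a number $\rho\in[0,\infty]$. It is the limit of $N_f/N_l$ if the followers' initial states are deterministic, and of $\sqrt{N_f}/N_l$ if they are random and nondegenerate. For $\rho=0$ the leaders are price takers. For $\rho>0$, one leader can change by order one the probabilities with which the followers select among coexisting equilibria. In an explicit example the classical consistency system has a unique solution, yet the limiting outcome is different for every $\rho$.

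## 1. Introduction

Fix a horizon $T>0$ and a complete probability space carrying independent Brownian motions $W_1,\dots,W_{N_l}$ (scalar) and $\widetilde W_1,\dots,\widetilde W_{N_f}$ (in $\mathbb R^r$). The minor leaders $\mathcal A_i^l$ have states in $\mathbb R^d$, and the followers $\mathcal A_j^f$ have states in $\mathbb R^n$:

$$dX_i=\{AX_i+Bu_i\}dt+\{CX_i+Du_i+\sigma\}dW_i,\qquad X_i(0)=\xi_i,\tag{1.1}$$

$$dx_j=b(x_j)dt+\Sigma\{v_j\,dt+d\widetilde W_j\},\qquad x_j(0)=\zeta_j.\tag{1.2}$$

All coefficients other than $b$ are constant. A follower's path $x$ has an output $s(x)\in\mathbb R^d$ and a private cost $U(x)\in\mathbb R$,

$$s(x)=\int_0^Tf_1(x(t))dt+f_2(x(T)),\qquad U(x)=\int_0^T\ell_1(x(t))dt+\ell_2(x(T)).$$

The agents interact through the averages $X^{(N_l)}=N_l^{-1}\sum_iX_i$ and $m^{(N_f)}=N_f^{-1}\sum_js(x_j)$. Their cost functionals are

$$\mathcal J_i^l=\mathbb E\Big\{\frac12\int_0^T\big(\|X_i\|_Q^2+\|u_i\|_R^2\big)dt+\big\langle X_i(T),G_1(m^{(N_f)})\big\rangle+G_0(m^{(N_f)})\Big\},\tag{1.3}$$

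$$\begin{aligned}\mathcal J_j^f=\mathbb E\Big\{&\frac12\int_0^T|v_j|^2dt+U(x_j)-\big\langle s(x_j),X^{(N_l)}(T)\big\rangle\\&+N_f\Big[\Phi(m^{(N_f)})-\Phi\Big(m^{(N_f)}-\frac{s(x_j)}{N_f}\Big)\Big]\Big\},\end{aligned}\tag{1.4}$$

where $\|z\|_Q^2=\langle Qz,z\rangle$. The last term in (1.4) equals $\langle\nabla\Phi(m^{(N_f)}),s(x_j)\rangle+O(1/N_f)$, so it is an ordinary mean-field coupling. We do not assume that $\Phi$ is convex.

The leaders announce their strategies simultaneously, and the followers then play a Nash equilibrium. Each leader anticipates this reply, but has weight only $1/N_l$ in the followers' costs. Does moving first still matter when both populations are large? The following comments relate this question to earlier work.

(*Mixed Stackelberg–Nash game*) Games with several leaders are studied by Sherali [20] and by DeMiguel and Xu [8]. Large populations of leaders and followers appear in Nourian, Caines, Malhamé and Huang [18]. Our starting point is the linear-quadratic game of Si, Huang and Wu [21]. In their exact Stackelberg–Nash–Cournot (SNC) equilibrium, later movers respond to a leader's deviation. In their approximate equilibrium, the other agents' controls are frozen. We keep the response.

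(*Convergence to the mean-field limit*) For simultaneous moves, Lacker [15, 16] shows under general conditions that limits of Nash equilibria are weak mean-field equilibria. For a single leader, convergence and approximation results are proved by Djete [9], by Bensoussan, Huang, Wang and Yam [3], and by Hu and Kong [13]. None of these works has a population of first movers.

(*Selection of equilibria*) Delarue and Foguen Tchuendom [7] exhibit an $N$-player limit that selects two mean-field equilibria with probability $1/2$ each. Cecchin and Dianetti [5] study the selection of minimizers in linear-quadratic potential games. We need to know how the selection probabilities react to a vanishing change in the data. The relevant ideas come from statistical mechanics: the rounding of first-order transitions (Borgs and Kotecký [4]) and the Gaussian weights of disordered mean-field models (Iacobelli and Külske [14]). Theorem 4.1 adapts these ideas to the followers' game.

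(*Pivotal agents*) Small agents can be pivotal when a threshold is built into the payoffs [2, 19], whereas noisy observation of their actions removes their influence [1, 11]. Our model has no built-in threshold. The followers' data are smooth, and their equilibrium is unique for every $N_f$. As in any Stackelberg game, the announced strategies are known exactly.

**Remark 1.1.** We work without a major leader, as in [21, Section 6], and add her in Section 5.3. The new effect requires several minimizers of the followers' potential, so it does not contradict the linear-quadratic results of [21].

The argument has three steps.

**Step 1.** Solve the followers' game exactly, for every $N_f$.

**Step 2.** Describe their reply near parameters at which several minimizers coexist.

**Step 3.** Pass to the limit in the leaders' game, keeping the effect of each leader on the reply.

The contributions, under hypotheses (H1)–(H3) and the information structure of Section 2, are as follows.

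- The limits of approximate SNC equilibria are exactly the solutions of a new consistency condition indexed by $\rho\in[0,\infty]$ (Theorem 5.1).
- The leaders are price takers in the limit if $N_f=o(N_l)$ for deterministic initial states, and if $N_f=o(N_l^2)$ for nondegenerate random ones. Both thresholds are sharp (Theorem 6.1).
- For deterministic initial states and $\rho<\infty$, nondegenerate symmetric solutions of the new condition are limits of exact equilibria (Theorem 5.2).
- A major leader who moves between the two populations removes the effect when her limit problem has a unique solution (Proposition 5.1). In a scalar variant with deterministic leader controls, the characterization also holds for followers who observe every noise (Proposition 6.1).

Section 2 formulates the problem and Section 3 treats the finite game. Section 4 derives the consistency condition, Section 5 proves the limit theorems, and Section 6 solves examples.

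## 2. Preliminary and formulation

Limits are taken along an arbitrary sequence of pairs $(N_l,N_f)$ with both entries tending to infinity. A subscript $N$ marks dependence on the pair. Convergence of measures is weak, and $M$ denotes a constant independent of the population sizes.

Leader $i$ uses square-integrable controls that are progressively measurable for the augmented filtration of $(\xi_i,W_i)$. Each follower uses square-integrable controls that are progressively measurable for the augmented filtration of $(\zeta_k,\widetilde W_k)_{k\le N_f}$. Thus the followers know the leaders' strategies but do not observe the leaders' noise.

**(H1)** The drift $b$ is smooth, with bounded derivatives of every order at least one. The functions $f_1,f_2,\ell_1,\ell_2,\Phi$ are smooth and bounded, together with all their derivatives. The functions $G_0,G_1$ are bounded and continuous. Moreover $Q\ge0$, $R>0$, and $(A,B)$ is controllable. Each of the families $(\xi_i)$ and $(\zeta_j)$ is identically distributed and square integrable. All initial states and Brownian motions are independent.

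By Theorem 3.1 below, the followers have a unique open-loop Nash equilibrium $\bar{\mathbf v}[\mathbf u]$ for each profile $\mathbf u=(u_1,\dots,u_{N_l})$.

**Definition 2.1.** A profile $\mathbf u$ is an *$\varepsilon$-SNC equilibrium* if

$$\mathcal J_i^l(\mathbf u,\bar{\mathbf v}[\mathbf u])\le\mathcal J_i^l(\mathbf u',\bar{\mathbf v}[\mathbf u'])+\varepsilon$$

for every $i$ and every $\mathbf u'$ that differs from $\mathbf u$ only in its $i$th entry. It is *exact* if $\varepsilon=0$. Its *outcome* is the pair formed by $\alpha_N=N_l^{-1}\sum_i\delta_{\mathbb EX_i(T)}$ and the law of $m^{(N_f)}$.

### 2.1. The followers' mean-field game

Let $x^z$ solve (1.2) with zero control and initial state $z$. For $\theta,h,m\in\mathbb R^d$, put

$$\Lambda(z,\theta)=\log\mathbb E\,e^{\langle\theta,s(x^z)\rangle-U(x^z)},\qquad\Lambda(\theta)=\mathbb E\Lambda(\zeta_1,\theta),$$

$$F_h(m)=\sup_\theta\{\langle\theta,m\rangle-\Lambda(\theta)\}+\Phi(m)-\langle h,m\rangle,\qquad\mathcal M(h)=\operatorname{argmin}F_h.$$

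The function $\Lambda(z,\cdot)$ is convex. Its derivatives of each order at least one are cumulants of a bounded variable, so they are bounded uniformly in $(z,\theta)$. The potential $F_h$ is lower semicontinuous and infinite outside a ball, so $\mathcal M(h)$ is nonempty. We call its points *phases*.

At a phase $m$, the vector $h-\nabla\Phi(m)$ is a subgradient of the supremum in $F_h$. Equivalently,

$$m=\nabla\Lambda(h-\nabla\Phi(m)).\tag{2.1}$$

This is the classical consistency condition of the followers when the leaders' mean output is $h$. Indeed, by Lemma 3.1 below, an optimizing follower who is paid $\langle\theta,s(x)\rangle$ has mean output $\nabla\Lambda(\theta)$.

**(H2)** The function $\Lambda$ is strictly convex. For every $h$, the set $\mathcal M(h)=\{m_1,\dots,m_q\}$ consists of affinely independent points, where $q$ may depend on $h$.

For $d=1$ the second requirement says that at most two phases coexist. Write $\theta_k=h-\nabla\Phi(m_k)$.

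**(H3)** One of the following holds.

- **(D)** The initial state $\zeta_1$ is deterministic. We set $\beta=N_f$.
- **(R)** The initial state $\zeta_1$ is random. For every $h$ with $q\ge2$, the variables $\Lambda(\zeta_1,\theta_k)-\Lambda(\zeta_1,\theta_1)$, $2\le k\le q$, have a nonsingular covariance matrix. We set $\beta=\sqrt{N_f}$.

In either case we assume, as we may after passing to a subsequence, that

$$\rho_N:=\beta/N_l\longrightarrow\rho\in[0,\infty].\tag{2.2}$$

## 3. Open-loop strategies

### 3.1. Open-loop strategies for the followers

For a Borel set $O\subset\mathbb R^d$, define

$$\Xi_N(h,O)=\mathbb E\Big[\mathbf 1_O(m^{(N_f)})\,e^{-\sum_jU(x_j)-N_f\Phi(m^{(N_f)})+N_f\langle h,m^{(N_f)}\rangle}\,\Big|\,\zeta_1,\dots,\zeta_{N_f}\Big],$$

where the states are computed with all $v_j=0$.

**Theorem 3.1.** *Under (H1), the followers have exactly one open-loop Nash equilibrium for each $\mathbf u$. It depends on $\mathbf u$ only through $h=\mathbb EX^{(N_l)}(T)$. Given the followers' initial states, the equilibrium law of $m^{(N_f)}$ is $\Xi_N(h,\cdot)/\Xi_N(h,\mathbb R^d)$.*

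The proof uses the logarithmic transformation [10] and the decoupling argument of [6, 17], in the following form.

**Lemma 3.1.** *Let $g$ be smooth with bounded derivatives of every order at least one, and let $\Psi$ be smooth and bounded with all its derivatives. In a filtration for which $W$ is a Brownian motion, consider*

$$dY=g(Y)dt+\Sigma(v\,dt+dW),\qquad J(v)=\mathbb E\Big\{\frac12\int_0^T|v|^2dt+\Psi(Y_T)\Big\},$$

*with $Y_0$ square integrable. Then $J$ has exactly one critical point, which is its minimizer. Under this control, the law of $Y$ given $Y_0$ is the uncontrolled law weighted by $e^{-\Psi(Y_T)}$ and normalized.*

*Proof.* Let $\mathcal L$ be the generator of the uncontrolled process, and put $\varphi(t,y)=\mathbb E e^{-\Psi(Y_T^{t,y})}$ for that process. The function $\varphi$ is bounded away from zero, has bounded spatial derivatives of all orders, and solves $(\partial_t+\mathcal L)\varphi=0$. Hence $V=-\log\varphi$ satisfies

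$$(\partial_t+\mathcal L)V=\tfrac12|\Sigma^\top\nabla V|^2,\qquad V(T,\cdot)=\Psi.\tag{3.1}$$

Itô's formula gives

$$J(v)=\mathbb EV(0,Y_0)+\frac12\mathbb E\int_0^T|v+\Sigma^\top\nabla V(t,Y_t)|^2dt.$$

The bounded Lipschitz feedback $-\Sigma^\top\nabla V$ is therefore optimal. By Girsanov's theorem, the uncontrolled process solves the resulting closed-loop equation under the measure with density $\varphi(T,Y_T)/\varphi(0,Y_0)$. This identifies the optimal law.

Let $v$ be any critical point. The adjoint formula for the derivative of $J$ gives $v=-\Sigma^\top p$, where

$$p_t=\mathbb E_t\Big[\nabla\Psi(Y_T)+\int_t^T Dg(Y_r)^\top p_r\,dr\Big].$$

Put $e_t=p_t-\nabla V(t,Y_t)$. Differentiating (3.1) and applying Itô's formula to $\nabla V(t,Y_t)$ yields

$$e_t=\mathbb E_t\int_t^T\big(Dg^\top-D^2V\,\Sigma\Sigma^\top\big)e_r\,dr.$$

The matrix in the integral is bounded, so Gronwall's inequality gives $e=0$. Thus $v$ is the optimal feedback control. ∎

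*Proof of Theorem 3.1.* By independence, $X^{(N_l)}(T)$ can be replaced by $h$ in (1.4). Then $\mathcal J_j^f$ differs from

$$J(\mathbf v)=\mathbb E\Big\{\sum_k\Big(\frac12\int_0^T|v_k|^2dt+U(x_k)\Big)+N_f\Phi(m^{(N_f)})-N_f\langle h,m^{(N_f)}\rangle\Big\}$$

by terms that do not depend on $v_j$. So a minimizer of $J$ is a Nash equilibrium, and a Nash equilibrium is a critical point of $J$.

Adjoin the running integrals of $f_1(x_k)$ and $\ell_1(x_k)$ to the state. They are bounded, so the terminal cost can be cut off without changing $J$. Lemma 3.1 now applies. ∎

Let $\pi_N(h)$ be the unconditional equilibrium law of $m^{(N_f)}$. It is continuous in $h$ and is carried by a fixed ball. In case (D), Theorem 3.1 gives the exact relation

$$\pi_N(h+z/N_l)(dm)\ \propto\ e^{\rho_N\langle z,m\rangle}\,\pi_N(h)(dm).\tag{3.2}$$

### 3.2. Open-loop strategies for the minor leaders

Let $c(a)$ be the minimum of the quadratic part of (1.3) subject to $\mathbb EX_i(T)=a$. That part is a uniformly convex quadratic functional of $u_i$. The map $u_i\mapsto\mathbb EX_i(T)$ is affine, continuous and onto. Hence the minimum is attained, and $c$ is a quadratic polynomial with positive definite Hessian. Put

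$$K(a,m)=c(a)+\langle a,G_1(m)\rangle+G_0(m).$$

In the *reduced game*, leader $i$ chooses $a_i\in\mathbb R^d$ and pays

$$\int K(a_i,m)\,\pi_N\Big(\frac1{N_l}\sum_ka_k\Big)(dm).\tag{3.3}$$

Since $X_i$ and $m^{(N_f)}$ are independent, the mean outputs of an $\varepsilon$-SNC equilibrium form an $\varepsilon$-Nash equilibrium of (3.3). Conversely, an $\varepsilon$-Nash equilibrium of (3.3), implemented by the cheapest controls, is an $\varepsilon$-SNC equilibrium. We work with (3.3) from now on.

Because $c$ grows quadratically, there is a closed ball $\mathbb B$ centred at $0$ such that

$$K(a,m)>K(0,m')+1\qquad\text{for all }a\notin\mathbb B\text{ and all }m,m'.\tag{3.4}$$

Thus all equilibrium actions lie in $\mathbb B$ when $\varepsilon\le1$, and only deviations in $\mathbb B$ need be tested.

## 4. The Consistency Condition System

Throughout this section we assume (H1)–(H3) and fix $h$, with phases $m_1,\dots,m_q$. We identify a probability on $\mathcal M(h)$ with its vector of weights.

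### 4.1. Selection probabilities

For a vector of scores $\eta\in[-\infty,\infty)^q$, not all equal to $-\infty$, define

$$P_k(\eta)=\begin{cases}e^{\eta_k}\big/\sum_le^{\eta_l}&\text{in case (D)},\\[2pt]\mathbb P(\eta_k+Z_k>\eta_l+Z_l\text{ for all }l\ne k)&\text{in case (R)}.\end{cases}$$

Here $Z$ is a centred Gaussian vector with the covariance of $(\Lambda(\zeta_1,\theta_k))_k$. These are the logit and probit choice rules. Both are unchanged when $\eta$ is replaced by its normalization $\eta^\circ=\eta-\max_l\eta_l$, which lies in the compact set

$$\mathcal E=\{\eta\in[-\infty,0]^q:\max_l\eta_l=0\}.$$

The next lemma is a form of the Hotz–Miller inversion [12].

**Lemma 4.1.** *The map $P$ is a homeomorphism from $\mathcal E$ onto the set of probabilities on $\mathcal M(h)$. Moreover, $P_k(\eta)=0$ if and only if $\eta_k=-\infty$.*

*Proof.* Only case (R) needs an argument. The vector $(Z_k-Z_1)_{k\ge2}$ has a positive density. This gives the last assertion. It also excludes ties for the maximum, so $P$ is continuous.

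Suppose that $P(\eta)=P(\eta')$ with $\eta\ne\eta'$ in $\mathcal E$. The two vectors are finite on the same set $S$, and $\eta'-\eta$ is maximal on a proper subset $S'$ of $S$. Let

$$Y=\max_{S'}(\eta+Z)-\max_{S\setminus S'}(\eta+Z),$$

and define $Y'$ in the same way from $\eta'$. Then $Y'\ge Y+\epsilon$ for some constant $\epsilon>0$, and $Y$ has full support. Thus $\mathbb P(Y'>0)>\mathbb P(Y>0)$. But both numbers equal the total weight of $S'$. Hence $P$ is injective.

Given $\pi$ with support $S$, consider on $\mathbb R^S$ the function

$$\eta\mapsto\mathbb E\max_S(\eta+Z)-\sum_S\pi_k\eta_k.$$

It is invariant under adding a constant to all coordinates, and it is at least $-\sum_S\pi_k\eta_k$ when $\max\eta=0$. It therefore has a minimizer, at which its gradient $P(\eta)-\pi$ vanishes. So $P$ is onto. Compactness of $\mathcal E$ completes the proof. ∎

For $z\in\mathbb R^d$, define the *tilt* of a probability $\pi$ on $\mathcal M(h)$ by

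$$\mathsf T_z\pi=P\big(P^{-1}(\pi)+(\langle z,m_k\rangle)_k\big).$$

In case (D), $(\mathsf T_z\pi)_k$ is proportional to $\pi_ke^{\langle z,m_k\rangle}$.

### 4.2. The followers' reply near coexistence

**Theorem 4.1.** *For large $N_f$ there are deterministic functions $p_N:\mathbb R^d\to\mathbb R^q$ with the following properties.*

*(a) If $h_N\to h$, then $\pi_N(h_N)-\sum_kP_k(\beta p_N(h_N))\delta_{m_k}$ tends to zero against every bounded continuous function.*

*(b) If $h_N,h_N'\to h$, then*

$$p_{N,k}(h_N')-p_{N,k}(h_N)=\langle h_N'-h_N,m_k\rangle+o(|h_N'-h_N|).$$

*(c) If $y_N\to0$ in $\mathbb R^q$, there are $h_N\to h$ such that $p_N(h_N)^\circ=y_N^\circ$ for all large $N_f$.*

*Proof.* In this proof $N=N_f$. We take the $\zeta_j$ from one infinite sequence and put $\Lambda_N(\theta)=N^{-1}\sum_j\Lambda(\zeta_j,\theta)$.

**Truncation.** Fix $L>|h|+1+\sup|\nabla\Phi|$. For $\lambda\in\{\Lambda,\Lambda_N\}$, set

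$$F[\lambda,h'](m)=\max_{|\theta|\le L}\{\langle\theta,m\rangle-\lambda(\theta)\}+\Phi(m)-\langle h',m\rangle.$$

We only need $|h'-h|\le1$, in which case this function is continuous and coercive.

The subgradients of the maximum are exactly its maximizers $\theta$. At a local minimizer $\bar m$ of $F[\lambda,h']$, the vector $\theta=h'-\nabla\Phi(\bar m)$ is such a subgradient. Since $|\theta|<L$,

$$\bar m=\nabla\lambda(\theta).\tag{4.1}$$

In particular, $F[\Lambda,h]$ agrees with $F_h$ at its own minimizers. As $F[\Lambda,h]\le F_h$, the two functions have the same minimum and the same minimizers.

**Laplace bounds.** For every Borel set $O$ and $N\ge2$, we claim that

$$\log\Xi_N(h',O)\le-N\inf_OF[\Lambda_N,h']+M\log N.\tag{4.2}$$

Cover the range of $m^{(N)}$ by $MN^d$ cubes of side $1/N$. In a cube that meets $O$, choose a point $m\in O$ and a maximizer $\theta$ for it. When $m^{(N)}$ lies in that cube,

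$$-N\Phi(m^{(N)})+N\langle h',m^{(N)}\rangle\le N\langle\theta,m^{(N)}-m\rangle-N\Phi(m)+N\langle h',m\rangle+M.$$

By independence, the cube contributes at most $\exp\{M-NF[\Lambda_N,h'](m)\}$ to $\Xi_N(h',O)$. Summing over the cubes proves (4.2).

For a lower bound, let $\bar m$ be a local minimizer of $F[\Lambda_N,h']$, with $\theta$ as in (4.1). Given the initial states, let $\mathbb E_\theta$ refer to the product measure with density

$$\exp\Big\{\sum_j\big(\langle\theta,s(x_j)\rangle-U(x_j)\big)-N\Lambda_N(\theta)\Big\}.$$

Under this measure, $m^{(N)}$ has mean $\bar m$ and variance at most $M/N$. A direct calculation gives

$$\Xi_N(h',O)=e^{-NF[\Lambda_N,h'](\bar m)}\,\mathbb E_\theta\Big[\mathbf 1_O(m^{(N)})\,e^{-N\{\Phi(m^{(N)})-\Phi(\bar m)-\langle\nabla\Phi(\bar m),m^{(N)}-\bar m\rangle\}}\Big].$$

The expression in braces is $O(|m^{(N)}-\bar m|^2)$. By Chebyshev's inequality, for a suitable $M$,

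$$\log\Xi_N(h',O)\ge-NF[\Lambda_N,h'](\bar m)-M\tag{4.3}$$

whenever $O$ contains the ball of radius $M/\sqrt N$ about $\bar m$.

**Concentration.** Choose disjoint closed balls $B_k$ centred at the $m_k$, and let $h_N\to h$. The functions $\Lambda_N$ are uniformly Lipschitz, so the strong law gives $\Lambda_N\to\Lambda$ uniformly on $\{|\theta|\le L\}$, almost surely. Hence $F[\Lambda_N,h_N]\to F[\Lambda,h]$ locally uniformly.

The minimizers of $F[\Lambda_N,h_N]$ over $B_k$ therefore tend to $m_k$, and are eventually interior. By (4.2) and (4.3), almost surely,

$$\log\Xi_N(h_N,B_k)=-N\min_{B_k}F[\Lambda_N,h_N]+O(\log N).\tag{4.4}$$

Each of these minima tends to $\min F_h$. Since $m^{(N)}$ is bounded, (4.2) then gives $\Xi_N(h_N,O^c)/\Xi_N(h_N,B_k)\to0$ for every $k$ and every open set $O\supset\mathcal M(h)$. Thus, given the initial states, the equilibrium mass outside $\bigcup_kB_k$ vanishes, and the equilibrium law conditioned on $B_k$ tends to $\delta_{m_k}$. To prove (a), it remains to find the weights of the balls.

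**Parts (a) and (b) in case (D).** Put $p_{N,k}(h')=N^{-1}\log\Xi_N(h',B_k)$. The relative weights of the balls are exactly $P(Np_N(h_N))$, which proves (a). The gradient of $p_{N,k}$ is the equilibrium mean of $m^{(N)}$ conditioned on $B_k$. It tends to $m_k$ along every sequence converging to $h$, so the mean value theorem gives (b).

**Parts (a) and (b) in case (R).** Put $p_{N,k}(h')=-\min_{B_k}F[\Lambda,h']$. If $m$ and $m'$ attain this minimum for $h_N$ and $h_N'$ respectively, then

$$\langle h_N'-h_N,m\rangle\le p_{N,k}(h_N')-p_{N,k}(h_N)\le\langle h_N'-h_N,m'\rangle.$$

Both minimizers tend to $m_k$, which proves (b).

For (a), put $\Delta_N=\Lambda_N-\Lambda$. At a minimizer of $F[\Lambda_N,h_N]$ over $B_k$, let $\theta'$ attain the maximum defining $F[\Lambda,h_N]$. At a minimizer of $F[\Lambda,h_N]$ over $B_k$, let $\theta''$ attain the maximum defining $F[\Lambda_N,h_N]$. These choices give

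$$\Delta_N(\theta'')\le-\min_{B_k}F[\Lambda_N,h_N]-p_{N,k}(h_N)\le\Delta_N(\theta').$$

Both minimizers tend to $m_k$. By strict convexity of $\Lambda$, both $\theta'$ and $\theta''$ tend to $\theta_k$ almost surely.

On $\{|\theta|\le L\}$, every derivative of $\sqrt N\Delta_N$ has a second moment bounded uniformly in $N$ and $\theta$. By Sobolev embedding, $\sqrt N\sup_{|\theta|\le L}|\nabla\Delta_N|$ is bounded in $L^2$. Together with (4.4), this gives

$$N^{-1/2}\log\Xi_N(h_N,B_k)=\sqrt Np_{N,k}(h_N)+\sqrt N\Delta_N(\theta_k)+o_{\mathbb P}(1).\tag{4.5}$$

Take any subsequence along which $\sqrt Np_N(h_N)^\circ\to\eta\in\mathcal E$. By the central limit theorem, the vector (4.5), minus a common constant, converges in law to $\eta+Z$. This limit has a unique largest coordinate almost surely.

The weights of the balls are proportional to the exponentials of $\sqrt N$ times (4.5). They therefore converge in law to the indicator of that largest coordinate, and their expectations tend to $P(\eta)$. Since $\mathcal E$ is compact and $P$ is continuous, (a) follows.

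**Part (c).** We may assume $q\ge2$. By (H2) there is a linear map $H:\mathbb R^{q-1}\to\mathbb R^d$ with $\langle Hz,m_k-m_1\rangle=z_k$ for $2\le k\le q$. Put

$$e_N(z)=\big((p_{N,k}-p_{N,1})(h+Hz)-z_k\big)_{k\ge2}.$$

Property (b) holds along all sequences. Hence $e_N$ is $\frac12$-Lipschitz on a fixed ball about $0$ for all large $N$. Also $e_N(0)\to0$, because every $p_{N,k}(h)$ tends to $-\min F_h$. By the contraction principle, the equation

$$z=(y_{N,k}-y_{N,1})_{k\ge2}-e_N(z)$$

has solutions $z_N\to0$. Take $h_N=h+Hz_N$. ∎

### 4.3. The limiting equilibria

**Definition 4.1.** Let $\alpha$ be a compactly supported probability on $\mathbb R^d$ with mean $h$, and let $\pi$ be a probability on $\mathcal M(h)$.

For $\rho<\infty$, the pair $(\alpha,\pi)$ is a *$\rho$-equilibrium* if

$$\int K(a,m)\,\pi(dm)\le\int K(a',m)\,(\mathsf T_{\rho(a'-a)}\pi)(dm)\tag{4.6}$$

for all $a\in\operatorname{supp}\alpha$ and $a'\in\mathbb R^d$.

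It is an *$\infty$-equilibrium* if there is $\eta\in\mathcal E$, vanishing on the support of $\pi$, such that

$$\int K(a,m)\,\pi(dm)\le K(a',m_k)\tag{4.7}$$

for all $a\in\operatorname{supp}\alpha$, all $a'\in\mathbb R^d$, and every $k$ that maximizes $\eta_k+\langle a'-a,m_k\rangle$.

If $\rho=0$ or $q=1$, the definition says that $\alpha=\delta_h$ and that $h$ minimizes $\int K(\cdot,m)\pi(dm)$. The leaders then optimize against a frozen law of the followers' output, and we call them *price takers*.

In case (D) with $\rho<\infty$, the first-order condition for (4.6) is

$$\nabla c(a)+\int G_1\,d\pi+\rho\operatorname{Cov}_\pi\big(K(a,m),m\big)=0.\tag{4.8}$$

The covariance is the term that the usual mean-field procedure omits.

## 5. $\varepsilon$-Nash Equilibrium Analysis

We state the main theorem first and prove it in two parts.

**Theorem 5.1.** *Assume (H1)–(H3) and (2.2), with $\rho\in[0,\infty]$.*

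*(A) The outcomes of any sequence of $\varepsilon_N$-SNC equilibria with $\varepsilon_N\to0$ are relatively compact, and every limit point is a $\rho$-equilibrium.*

*(B) Every $\rho$-equilibrium is the limit, along the whole sequence of population sizes, of the outcomes of $\varepsilon_N$-SNC equilibria with $\varepsilon_N\to0$.*

### 5.1. Minor leader's perturbation

**Lemma 5.1.** *Let $h_N\to h$ and $z_N\to z$.*

*(i) If $\rho<\infty$ and $\pi_N(h_N)\to\pi$, then $\pi_N(h_N+z_N/N_l)\to\mathsf T_{\rho z}\pi$.*

*(ii) If $\rho=\infty$ and $N_l\,p_N(h_N)^\circ\to\eta\in\mathcal E$, then every limit point of $\pi_N(h_N+z_N/N_l)$ is carried by the phases that maximize $\eta_k+\langle z,m_k\rangle$.*

*Proof.* Theorem 4.1(b) gives

$$\beta p_{N,k}(h_N+z_N/N_l)=\beta p_{N,k}(h_N)+\rho_N\big(\langle z,m_k\rangle+o(1)\big).\tag{5.1}$$

In case (i), Theorem 4.1(a) and Lemma 4.1 imply $\beta p_N(h_N)^\circ\to P^{-1}(\pi)$. The claim follows from (5.1) and a second use of Theorem 4.1(a).

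In case (ii), let $k$ be an index that is not a maximizer. By (5.1), its score eventually falls below the largest score by at least a fixed positive multiple of $\rho_N$. Its normalized score tends to $-\infty$, so its weight tends to zero. ∎

**Part A of the proof of Theorem 5.1.** By (3.4), the equilibrium actions eventually lie in $\mathbb B$. Let $h_N$ be their mean. Pass to a subsequence along which $\alpha_N\to\alpha$. Then $h_N$ tends to the mean $h$ of $\alpha$. By Theorem 4.1(a), along a further subsequence $\pi_N(h_N)$ tends to a probability $\pi$ on $\mathcal M(h)$. This proves relative compactness. We may also assume that $N_lp_N(h_N)^\circ\to\eta\in\mathcal E$.

Fix $a\in\operatorname{supp}\alpha$ and $a'\in\mathbb R^d$. There are leaders whose actions $a_N$ tend to $a$, and for them

$$\int K(a_N,m)\,\pi_N(h_N)(dm)\le\int K(a',m)\,\pi_N\Big(h_N+\frac{a'-a_N}{N_l}\Big)(dm)+\varepsilon_N.$$

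If $\rho<\infty$, Lemma 5.1(i) gives (4.6).

Let $\rho=\infty$. Lemma 5.1(ii) with $z_N=0$ shows that $\eta$ vanishes on the support of $\pi$. With $z_N=a'-a_N$, it gives (4.7) whenever the maximizer $k$ is unique. If $k$ is one of several maximizers, use (H2) to choose $e$ with $\langle e,m_k-m_l\rangle>0$ for all $l\ne k$. Then $k$ is the unique maximizer for the deviation $a'+te$, for every $t>0$. Letting $t\downarrow0$ gives (4.7). ∎

**Part B of the proof of Theorem 5.1.** Let $(\alpha,\pi)$ be a $\rho$-equilibrium, let $h$ be the mean of $\alpha$, and put $\eta^*=P^{-1}(\pi)$. With maxima taken coordinatewise, set

$$y_N=\frac{\eta^*\vee(-\sqrt\beta)}{\beta}\quad\text{if }\rho<\infty,\qquad y_N=\frac{\eta\vee(-\sqrt{N_l})}{N_l}+\frac{\eta^*\vee(-\sqrt{\rho_N})}{\beta}\quad\text{if }\rho=\infty.\tag{5.2}$$

In the second formula $\eta$ comes from Definition 4.1, so it vanishes wherever $\eta^*$ is finite.

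In both cases $y_N\to0$, $y_N^\circ=y_N$ and $\beta y_N\to\eta^*$. If $\rho=\infty$, then also $N_ly_N\to\eta$. Theorem 4.1(c) provides $h_N\to h$ with $p_N(h_N)^\circ=y_N$. By Theorem 4.1(a), $\pi_N(h_N)\to\pi$. Thus the hypotheses of Lemma 5.1 hold.

Choose $N_l$ points of $\operatorname{supp}\alpha$ whose empirical measures tend to $\alpha$. Translate them by a common vector so that their mean is exactly $h_N$, and use the resulting points as the leaders' actions. The translation tends to zero, so the outcomes converge to $(\alpha,\pi)$.

Suppose that, along a subsequence, some leader gains at least $\epsilon>0$ by changing his action $a_N$ to some $a_N'\in\mathbb B$. We may assume that $a_N\to a\in\operatorname{supp}\alpha$ and $a_N'\to a'$. His original cost tends to $\int K(a,\cdot)d\pi$. By Lemma 5.1 and Definition 4.1, the lower limit of his new cost is at least this number. This is a contradiction, so the largest possible gain tends to zero. ∎

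### 5.2. Exact equilibria

Assume case (D). For fixed $N$, the map $h\mapsto h+\int m\,\pi_N(h)(dm)$ is the gradient of the smooth, strongly convex function $\frac12|h|^2+N_f^{-1}\log\Xi_N(h,\mathbb R^d)$. It is therefore a homeomorphism of $\mathbb R^d$. Denote its inverse by $h_N(y)$.

**Lemma 5.2.** *For each $y\in\mathbb R^d$ there is exactly one pair $(h(y),\pi(y))$ such that $\pi(y)$ is a probability on $\mathcal M(h(y))$ with mean $y-h(y)$. This pair is continuous in $y$, and $(h_N(y),\pi_N(h_N(y)))$ converges to it locally uniformly.*

*Proof.* If $m\in\mathcal M(h)$ and $m'\in\mathcal M(h')$, adding the two minimality inequalities gives $\langle h-h',m-m'\rangle\ge0$. Integrating this over two pairs with the same $y$ gives $-|h-h'|^2\ge0$. Thus $h$ is unique, and then $\pi$ is unique by (H2).

If $y_N\to y$, then $h_N(y_N)$ is bounded. By Theorem 4.1(a), every limit point of $(h_N(y_N),\pi_N(h_N(y_N)))$ is a pair of the required kind. This proves existence and convergence along every such sequence. Continuity and local uniformity follow. ∎

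Let $\mathcal C_\rho(y)$ be the left side of (4.8) at $a=h(y)$ and $\pi=\pi(y)$. We call a $\rho$-equilibrium $(\delta_{h(y_*)},\pi(y_*))$ *nondegenerate* if both of the following hold.

- The point $y_*$ is an isolated zero of $\mathcal C_\rho$ with nonzero Brouwer index.
- At $a=h(y_*)$, the right side of (4.6) has a unique minimizer in $a'$, with positive definite Hessian there.

**Theorem 5.2.** *Assume (H1), (H2) and (D).*

*(i) There is $\rho_*>0$ such that a symmetric exact SNC equilibrium exists whenever $N_f/N_l\le\rho_*$.*

*(ii) If $N_f/N_l\to\rho<\infty$, every nondegenerate $\rho$-equilibrium is the limit of the outcomes of symmetric exact SNC equilibria, which exist for all sufficiently large terms of the sequence.*

*Proof.* If all other leaders play $h$, a leader who plays $a$ pays

$$J_N(a;h)=\int K(a,m)\,\pi_N\Big(h+\frac{a-h}{N_l}\Big)(dm).$$

(i) By (3.2) and the boundedness of $m^{(N_f)}$, the Hessian of $J_N(\cdot;h)-c$ on $\mathbb B$ has norm at most $M(\rho_N+\rho_N^2)$. For small $\rho_N$, the best response is therefore unique and continuous in $h$. It lies in $\mathbb B$ by (3.4). Brouwer's theorem gives a fixed point.

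(ii) Put $\mathcal C_N(y)=\nabla_aJ_N(h_N(y);h_N(y))$. By (3.2), this is the left side of (4.8) with $\rho_N$, $h_N(y)$ and $\pi_N(h_N(y))$ in place of $\rho$, $a$ and $\pi$. Lemma 5.2 gives $\mathcal C_N\to\mathcal C_\rho$ locally uniformly. By stability of the Brouwer degree, $\mathcal C_N$ has zeros $y_N\to y_*$.

Write $h_N=h_N(y_N)$. By (3.2), $J_N(\cdot;h_N)$ converges in $C^2$ on compact sets to the right side of (4.6), viewed as a function of $a'$. For large $N$ it is therefore strictly convex on a fixed ball about $h(y_*)$, and $h_N$ is its critical point there. On the rest of $\mathbb B$ it exceeds $J_N(h_N;h_N)$, because the limiting minimizer is unique. By (3.4), $h_N$ is a global best response. The outcomes converge by Lemma 5.2. ∎

### 5.3. Adding a major leader

Let a major leader $\mathcal A_0$ have dynamics, information and cost of the same form as a minor leader. She has her own independent noise and her own coefficients, which satisfy (H1). Denote her reduced cost by $K_0(a_0,m)$. Replace $X^{(N_l)}(T)$ in (1.4) by $X_0(T)+X^{(N_l)}(T)$.

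If she moves first, each fixed strategy of hers adds a constant to $h$, and Theorem 5.1 describes the remaining game. In [21, Definition 2.1] she moves after the minor leaders and before the followers. That order can change the conclusion.

**Proposition 5.1.** *Assume (H1)–(H3). Let the major leader reply optimally to the minor leaders. Let the minor leaders anticipate both later replies and play $\varepsilon_N$-Nash equilibria, with $\varepsilon_N\to0$ and $\alpha_N\to\alpha$. Write $h$ for the mean of $\alpha$. Suppose that $K_0$ has a unique minimizer $(\hat a,\hat m)$ on $\{(a_0,m):m\in\mathcal M(a_0+h)\}$.*

*Then, for every $\rho$, the law of $m^{(N_f)}$ tends to $\delta_{\hat m}$. Moreover $\alpha=\delta_h$, and $h$ minimizes $K(\cdot,\hat m)$.*

*Proof.* Let the minor leaders' mean output be any sequence $h_N\to h$. Theorem 4.1 and the first formula in (5.2), whose use here does not depend on $\rho$, give $h_N'\to\hat a+h$ with $\pi_N(h_N')\to\delta_{\hat m}$. The major leader may choose $a_0=h_N'-h_N$. Hence the upper limit of her optimal cost is at most $K_0(\hat a,\hat m)$.

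Her optimal choices are bounded. Let $(a_0,\pi)$ be a limit point of these choices and of the resulting laws of $m^{(N_f)}$. Then $\pi$ is carried by $\mathcal M(a_0+h)$, and $\int K_0(a_0,\cdot)d\pi\le K_0(\hat a,\hat m)$. Uniqueness forces $\pi=\delta_{\hat m}$.

This applies both before and after a bounded deviation by one minor leader. Therefore each point of $\operatorname{supp}\alpha$ minimizes the strictly convex function $K(\cdot,\hat m)$. ∎

## 6. Special Case

We return to the game without a major leader and take $T=d=1$. Let $\mathcal N$ be the standard normal distribution function.

A follower has a controlled coordinate $dx_j=v_jdt+d\widetilde W_j$ with $x_j(0)=0$. He also has a constant coordinate $\tau\epsilon_j$, where $\tau\ge0$ and the $\epsilon_j$ are independent fair signs. Take

$$s=2\mathcal N(x_j(1))-1+\tau\epsilon_j,\qquad U=0,\qquad\Phi(m)=-\tfrac\Gamma2m^2,\qquad\Gamma>3.$$

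Unbounded functions in these examples are cut off smoothly away from the bounded range of their arguments, so that (H1) holds.

Without control, $2\mathcal N(x_j(1))-1$ is uniform on $[-1,1]$. Hence

$$\Lambda(\zeta_j,\theta)=\log\frac{\sinh\theta}\theta+\theta\tau\epsilon_j,\qquad\Lambda'(\theta)=\coth\theta-\frac1\theta.$$

The Langevin function $\Lambda'$ is odd and strictly increasing. It is strictly concave on $(0,\infty)$, and $\Lambda''(0)=1/3$. Equation (2.1) becomes $m=\Lambda'(h+\Gamma m)$.

For $h=0$ its solutions are $0$ and a pair $\pm m_*$ with $m_*>0$. Since $F_0''(0)=3-\Gamma<0$, we have $\mathcal M(0)=\{\pm m_*\}$. For $h\ne0$, evenness of $F_0$ forces every phase to have the sign of $h$. By concavity there is only one solution of that sign.

Thus (H2) holds. We are in case (D) if $\tau=0$ and in case (R) if $\tau>0$.

Let $\rho<\infty$, and let $\pi$ charge both of $\pm m_*$. By the definition of the tilt, the mean of $\mathsf T_{\rho a}\pi$ is

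$$\mu(a)=m_*\psi(t+\kappa a),\qquad(\psi,\kappa)=\begin{cases}(\tanh,\ \rho m_*)&\text{if }\tau=0,\\(2\mathcal N-1,\ \rho/(\Gamma\tau))&\text{if }\tau>0,\end{cases}$$

where $t\in\mathbb R$ parametrizes $\pi$. In both cases $\psi$ is odd, increasing, and concave on $[0,\infty)$.

**Example 6.1.** Let $dX_i=u_idt+\sigma dW_i$ with $X_i(0)=0$. Take $Q=0$, $R=1$, $G_1(m)=\gamma m$ and $G_0(m)=-wm$, where $\gamma,w>0$. Then

$$K(a,m)=\tfrac12a^2+(\gamma a-w)m.$$

The classical consistency system is $h=-\gamma m$, $m=\Lambda'(h+\Gamma m)$. It involves neither $w$ nor the population sizes. If $\gamma\ge\Gamma-3$, its only solution is $h=m=0$.

**Theorem 6.1.** *In Example 6.1, let $\rho=\lim N_f/N_l$ if $\tau=0$, and $\rho=\lim\sqrt{N_f}/N_l$ if $\tau>0$. There exist $\varepsilon_N$-SNC equilibria with $\varepsilon_N\to0$.*

*For every such sequence, $\mathbb EX^{(N_l)}(1)\to0$, and the law of $m^{(N_f)}$ tends to the probability on $\{\pm m_*\}$ with mean $\bar m_\rho$. Here $\bar m_\infty=m_*$. For finite $\rho$, $\bar m_\rho=m_*\psi(t)$, where $t$ is the unique root of*

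$$\gamma\psi(t)=w\kappa\psi'(t).\tag{6.1}$$

*The function $\rho\mapsto\bar m_\rho$ increases strictly from $0$ to $m_*$. If $\tau=0$ and $\rho<\infty$, exact equilibria exist for all sufficiently large terms of the sequence.*

*Proof.* By Theorem 5.1, it suffices to determine the $\rho$-equilibria.

Price taking against a single phase $m$ would give $h=-\gamma m$. This is impossible, because every phase satisfies $m\ne0$ and $hm\ge0$. Hence $h=0$. If $\rho<\infty$, it also follows that $\pi$ charges both phases, since a tilt leaves a point mass unchanged.

Let $\rho<\infty$. The first-order condition for (4.6) is

$$a+\gamma\mu(0)+(\gamma a-w)\mu'(0)=0.$$

Since $\mu'(0)\ge0$, it has a single root. Thus $\alpha=\delta_0$ and $\gamma\mu(0)=w\mu'(0)$, which is (6.1). The ratio $\psi/\psi'$ is negative on $(-\infty,0)$ and increases strictly from $0$ to $\infty$ on $[0,\infty)$. So (6.1) has a unique root $t\ge0$, which increases strictly to infinity with $\rho$.

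To verify global optimality, put $J(a)=\frac12a^2+(\gamma a-w)\mu(a)$. Using (6.1),

$$\begin{aligned}J(a)-J(0)-\tfrac12a^2&=\gamma a\mu(a)-w\{\mu(a)-\mu(0)\}\\&=\gamma a\{\mu(a)-\mu(0)\}-w\{\mu(a)-\mu(0)-a\mu'(0)\}.\end{aligned}$$

If $\mu(a)<0$, then $a<0$ and the first line is nonnegative. If $\mu(a)\ge0$, the second line is nonnegative by monotonicity and concavity. Thus $J(a)\ge J(0)+a^2/2$ for all $a$, and the pair is a $\rho$-equilibrium.

For $\tau=0$ and $|y|<m_*$, we have $\mathcal C_\rho(y)=\gamma y-\rho w(m_*^2-y^2)$. Its derivative at $\bar m_\rho$ is positive, so Theorem 5.2(ii) applies.

Finally let $\rho=\infty$. If one coordinate of $\eta$ were negative, $\pi$ would be a point mass and small deviations would leave the phase unchanged. The leaders would be price takers, which has been excluded. Hence $\eta=(0,0)$.

Write $\bar m$ for the mean of $\pi$. Condition (4.7), with $a'=a$ and the phase $m_*$, gives $(\gamma a-w)(\bar m-m_*)\le0$. Integrating against $\alpha$ gives $\bar m=m_*$. Conversely, $(\delta_0,\delta_{m_*})$ satisfies (4.7), because $K(a',m_*)\ge-wm_*$ for $a'\ge0$ and $K(a',-m_*)\ge wm_*$ for $a'\le0$. ∎

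For $\tau=0$ and $0<\rho<\infty$, the limit is explicit:

$$\bar m_\rho=\frac{\sqrt{\gamma^2+4\rho^2w^2m_*^2}-\gamma}{2\rho w}.$$

**Remark 6.1.** For every $\rho>0$, a price taker would choose $-\gamma\bar m_\rho\ne0$, whereas the leaders' mean output tends to zero. Both thresholds are therefore sharp.

The classical strategies $u_i\equiv0$ give $\mathbb Em^{(N_f)}=0$ by symmetry. For $\rho>0$ they are consequently not $\varepsilon_N$-SNC equilibria for any $\varepsilon_N\to0$.

Coexistence does not require a special initial state. If $X_i(0)=\xi$ with $|\xi|<\gamma m_*$, price taking against one phase would give $h=\xi-\gamma m$ with $|m|\ge m_*$. This still contradicts $hm\ge0$, so every $\rho$-equilibrium has $h=0$.

**Example 6.2.** The leaders' limiting controls can also differ from the mean-field ones. Take $\gamma=0$ and $X_i(0)=-\xi$, where $\xi>0$ and $\xi^2<2wm_*$. Then $K(a,m)=\frac12(a+\xi)^2-wm$. Against any frozen behaviour of the followers, a leader's only optimal control is zero.

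For large finite $\rho$, choose $t>0$ with $w\mu'(0)=\xi$. This $t$ tends to infinity with $\rho$, so eventually $w\mu(0)>\xi^2/2$. The function $J(a)=\frac12(a+\xi)^2-w\mu(a)$ then has $J'(0)=0$ and $J(0)<0$. It is strongly convex on $\{\mu\ge0\}$ and positive elsewhere.

Hence $(\delta_0,\pi)$ is a $\rho$-equilibrium, in which every leader uses the control $u_i\equiv\xi$. For $\tau=0$, the function $\mathcal C_\rho(y)=\xi-\rho w(m_*^2-y^2)$ has a simple zero at $\mu(0)$. By Theorem 5.2(ii), this outcome is a limit of exact equilibria.

**Example 6.3.** Lastly, we let the followers observe all the Brownian motions, in a scalar variant of the game. Let $dX_i=u_idt+\sigma dW_i$ and $dx_j=v_jdt+d\widetilde W_j$, with zero initial states. Restrict the leaders to deterministic controls. Put $a_i=\int_0^1u_idt$ and $S=X^{(N_l)}(1)+x^{(N_f)}(1)$, where $x^{(N_f)}$ is the followers' state average. The costs are

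$$\mathcal J_i^l=\frac12\int_0^1u_i^2dt+\mathbb E\{a_iG_1(S)+G_0(S)\},$$

$$\mathcal J_j^f=\mathbb E\Big\{\frac12\int_0^1v_j^2dt+N_f\Big[\Phi(S)-\Phi\Big(S-\frac{x_j(1)}{N_f}\Big)\Big]\Big\}.$$

**Proposition 6.1.** *Let $\Phi,G_0,G_1$ be as in (H1). Suppose that $F_h(m)=\frac12m^2+\Phi(m)-hm$ has at most two minimizers for every $h$. Then the followers' equilibrium in Example 6.3 is unique. Theorem 5.1 holds with $S$ in place of $m^{(N_f)}$, with $c(a)=a^2/2$, with the logit rule, and with*

$$\rho=\lim\frac1{\sigma^2+N_l/N_f}.$$

*Proof.* Put $h=N_l^{-1}\sum_ia_i$ and $\beta^{-1}=N_f^{-1}+\sigma^2N_l^{-1}$. The process $Y=h+x^{(N_f)}+\sigma N_l^{-1}\sum_iW_i$ satisfies

$$dY=\bar v\,dt+\beta^{-1/2}dW,\qquad Y_0=h,\qquad Y_1=S,$$

where $\bar v$ is the followers' mean control and $W$ is a Brownian motion.

The Nash first-order conditions give $v_j(t)=-\mathbb E_t\Phi'(Y_1)$ for every $j$. Thus $\sqrt\beta\,\bar v$ is the critical point in Lemma 3.1, with $\Sigma=\beta^{-1/2}$ and $\Psi=\beta\Phi$. This proves uniqueness.

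Conversely, since $\sum_jv_j^2\ge N_f\bar v^2$, this common control minimizes the potential $\mathbb E\{\frac12\sum_j\int v_j^2dt+N_f\Phi(S)\}$. It is therefore a Nash equilibrium.

By Lemma 3.1, $S$ has density proportional to $e^{-\beta F_h}$. Since $\beta\to\infty$, Laplace's method gives the concentration statements in the proof of Theorem 4.1. The argument for case (D) and for part (c) then applies to

$$p_{N,k}(h')=\beta^{-1}\log\int_{B_k}e^{-\beta F_{h'}(m)}dm.$$

The proof of Theorem 5.1 used only that theorem, Lemma 4.1, affine independence of the phases, and the reduced game (3.3)–(3.4). All of these hold here, with $\beta/N_l=(\sigma^2+N_l/N_f)^{-1}$. ∎

In this variant the leaders' observed noise lowers $\rho$, but $\rho$ vanishes only when $N_f=o(N_l)$.
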